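# How many parameters must an adjustable robust solution observe when each constraint contains few of them?

Claude

*Autonomous unpublished manuscript*

**Abstract** Under constraint-wise uncertainty and suitable convexity and concavity conditions, static solutions are optimal in Adjustable Robust Optimization (ARO), so no uncertain parameter has to be observed. We show how much of this survives under far weaker conditions on the uncertainty. Assume that the uncertainty set is a product of arbitrary sets, that the objective and each constraint depend in an arbitrary way on at most $r$ parameters, and that the problem is convex in $n$ adjustable variables lying in a compact convex set. We prove that worst-case optimal recourse can be achieved by adaptively observing fewer than $n(n+1)r^2$ parameters, however many parameters and constraints there are. For $r=1$, $n(n+1)/2$ observations in $n$ rounds suffice, and with fewer rounds there is no bound in terms of $n$. If each constraint, including the bound on the objective, may be missed by $\varepsilon$ times the radius of the adjustable set, then the worst-case number of observations is $r^2\min\{n,\varepsilon^{-2}\}$, up to a factor $O(\ln(2n)\ln(2/\varepsilon))$. We also give a bound for mixed-integer recourse, and apply the results to finite adaptability, polynomial decision rules and multi-stage problems.

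**Keywords** Adjustable Robust Optimization, Constraint-wise Uncertainty, Information Discovery, Colorful Helly Theorem

**Mathematics Subject Classification** 90C17, 90C25, 90C47, 52A35

## 1 Introduction

In static Robust Optimization, one decision has to be feasible in all scenarios. In Adjustable Robust Optimization (ARO), introduced by Ben-Tal et al. [4], some variables are chosen after the uncertain parameters have been observed. This can improve the worst-case value. It also requires the parameters to be measured, and it turns the decision into a function of all of them.

Ben-Tal et al. [4] show that adjustability is useless for linear problems with constraint-wise uncertainty, under convexity and compactness assumptions. Marandi and den Hertog [13] extend this to nonlinear problems that either have fixed recourse, or are convex in the adjustable variables and concave in parameters that range over convex sets. For hybrid uncertainty, they conclude that an optimal decision rule can ignore the constraint-wise parameters. Their counterexamples show that these conclusions can fail with a single uncertain equality, non-convex uncertainty set or non-concave constraint.

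Wei and Zhang [18] characterize when adjustability has no value in a class of linear problems, and bounds on its value are derived in [5,6]. Lu and Sturt [12] prove sparsity of optimal affine rules for a class of problems with box uncertainty. Kurtz [11] bounds the number of recourse solutions needed in terms of the dimension and structure of the uncertainty. Vayanos et al. [17] make the choice of observations part of the model, and Chen et al. [8] show that this choice is NP-hard in very simple cases. To our knowledge, no general bound on the number of observations is known once static solutions cease to be optimal.

This paper gives such bounds. We assume that the parameters vary independently, that the objective and each constraint contain at most $r$ of them, and that the problem is convex in $n$ adjustable variables from a compact convex set. A parameter may be a vector, may range over any set, and may enter any number of constraints in any way. There are three contributions.

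1. Every "here and now" decision with a finite worst-case value has an optimal decision rule that observes fewer than $n(n+1)r^2$ parameters in each scenario. A larger bound, also independent of the numbers of parameters and constraints, holds for mixed-integer recourse.
2. For $r=1$, which includes constraint-wise uncertainty, $n(n+1)/2$ observations in $n$ rounds suffice. With $n-1$ rounds, no function of $n$ bounds the number of observations. In particular, for $n\ge2$ the parameters to be observed cannot be selected in advance.
3. For relative accuracy $\varepsilon\in(0,1)$, $O(r^2n\ln(2n)\ln(2/\varepsilon))$ observations suffice, and so do $6r^2/\varepsilon^2$. Some linear problems need $\frac12r^2\min\{n,\varepsilon^{-2}\}$.

Thus, in this class, the information needed to obtain the full value of adjustability is governed by $n$ and $r$, and not by the dimension of the uncertainty.

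Several ideas come from earlier work. Lemma 1 adapts the proof of Lovász's colorful Helly theorem [3], and for $r=1$ and continuous variables it is known [10]. A dimension-free colorful Helly theorem is given in [1]. These results produce a point that is robust for some of the constraints, whereas we must satisfy all constraints of an unknown scenario. The repetition in Theorem 1 is modeled on the classical bound of decision tree depth by certificate sizes, and Theorem 4(a) uses the classical AND-OR example [7]. Section 2.3.2 uses a volumetric potential in the spirit of Vaidya [16]. Its sampling step follows Talagrand [15] and Cohen and Peng [9].

As in [13], optimality refers to the worst-case objective value. Our theorems count observations, not computing time. For exactly optimal rules, a factor of order $n$ remains between our upper and lower bounds.

Section 2 contains the main results and Section 3 their applications. A probabilistic lemma and some counterexamples are in the appendices.

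## 2 Main results

Section 2.1 fixes the setting. Sections 2.2 and 2.3 construct optimal and nearly optimal rules, and Section 2.4 gives lower bounds.

### 2.1 Preliminaries

We consider the adjustable robust counterpart

$$
(ARC)\qquad \inf_{x\in\mathcal X}Q(x),\qquad Q(x)=\sup_{\zeta\in\mathcal Z}\ \inf_{y\in\mathcal Y(x)}\{f(\zeta,x,y):\ g_i(\zeta,x,y)\le0,\ i=1,\dots,m\},
$$

where $x$ is non-adjustable and $y\in\mathbb R^n$ is adjustable.

**Assumptions.** The following four assumptions hold throughout.

(i) **Product uncertainty**: $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_N$, with arbitrary nonempty sets $\mathcal Z_k$. We call $\zeta_k\in\mathcal Z_k$ a *parameter*.

(ii) **Few parameters per constraint**: $f$ depends only on the parameters with index in $J_0$, and $g_i$ only on those with index in $J_i$, where $|J_i|\le r$ for $i=0,\dots,m$ and $r\ge1$.

(iii) **Convexity in $y$**: $f(\zeta,x,\cdot)$ and $g_i(\zeta,x,\cdot)$ are real-valued convex functions on $\mathbb R^n$.

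(iv) **Compact adjustable set**: $\mathcal Y(x)$ is the intersection of a compact convex set with $\mathbb Z^p\times\mathbb R^{n-p}$.

Some results also use:

(v) **Continuous recourse**: $p=0$.

Fix $x$ with $Q(x)<\infty$, write $\mathcal Y=\mathcal Y(x)$, and let

$$
C_0(\zeta)=\{y\in\mathcal Y: f(\zeta,x,y)\le Q(x)\},\qquad C_i(\zeta)=\{y\in\mathcal Y: g_i(\zeta,x,y)\le0\}.
$$

The inner infimum in $Q(x)$ is attained, so

$$
\bigcap_{i=0}^m C_i(\zeta)\ne\emptyset\qquad\forall\zeta\in\mathcal Z.\tag{1}
$$

The proofs use only (1) and the fact that $C_i(\zeta)$ is the intersection of $\mathcal Y$ with a closed convex set determined by the parameters in $J_i$. They therefore apply to every system of sets with these properties.

**Definition 1 (Observation rule)** An observation rule is a deterministic procedure that works in rounds. In each round it selects some parameters, based on the values seen so far, and observes them. At the end it returns a point $y(\zeta)\in\mathcal Y$ determined by the observed values. Its number of observations is the maximum over all scenarios. □

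**Definition 2 (Optimal and $\varepsilon$-optimal rules)** A rule is *optimal* if $y(\zeta)\in C_i(\zeta)$ for all $i=0,\dots,m$ and all $\zeta$. It is *$\varepsilon$-optimal* if $\operatorname{dist}(y(\zeta),C_i(\zeta))\le\varepsilon R$ for all $i$ and $\zeta$, where $R$ is the radius of the smallest Euclidean ball containing $\mathcal Y$. □

If the functions are $L$-Lipschitz in $y$, an $\varepsilon$-optimal rule violates each constraint, and exceeds $Q(x)$, by at most $\varepsilon LR$.

A *state* is a set of observed parameters together with their values. A scenario is *consistent* if it agrees with the current state.

Put $h=2^p(n-p+1)$. We use the mixed-integer Helly theorem [2]: if every $h$ or fewer members of a finite family of convex sets have a common point in $\mathbb Z^p\times\mathbb R^{n-p}$, then so do all members. For compact sets, the family may be infinite.

### 2.2 Optimal rules

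#### 2.2.1 Several parameters per constraint

**Lemma 1** *In every state there are a point $y^*\in\mathcal Y$ and a set $S$ of at most $(h-1)r$ unobserved indices such that $y^*\in C_i(\zeta)$ for all consistent $\zeta$ and all $i$ with $J_i\cap S=\emptyset$.*

*Proof* First let all $\mathcal Z_k$ be finite. Let $\hat y(\zeta)$ be the lexicographically smallest point of the compact set in (1). Choose a consistent $\zeta^*$ for which $y^*=\hat y(\zeta^*)$ is lexicographically largest.

The points lexicographically smaller than $y^*$ form a convex set. Let $U$ be its intersection with $\mathcal Y$. Then $U$ misses $\bigcap_iC_i(\zeta^*)$. By Helly's theorem and (1), there is a set $I$ of at most $h-1$ indices such that $U$ misses $\bigcap_{i\in I}C_i(\zeta^*)$. Let $S$ consist of the unobserved indices in $\bigcup_{i\in I}J_i$.

If a consistent $\zeta$ agrees with $\zeta^*$ on $S$, then $\hat y(\zeta)\notin U$, so $\hat y(\zeta)=y^*$ by the choice of $\zeta^*$. Now let $\zeta$ be any consistent scenario, and let $J_i\cap S=\emptyset$. Changing $\zeta$ to $\zeta^*$ on $S$ does not change $C_i(\zeta)$. Hence $y^*\in C_i(\zeta)$.

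Suppose that the lemma fails for general sets $\mathcal Z_k$. By compactness, each of the finitely many candidates $S$ is ruled out by finitely many scenarios. Restricting each $\mathcal Z_k$ to the values in these scenarios contradicts the finite case. □

Observing $S$ is not enough, since the observed values may exclude $y^*$. However, a bounded number of repetitions is.

**Theorem 1** *Under Assumptions (i)–(iv), there is an optimal rule with $hr-1$ rounds of at most $(h-1)r$ observations each. If Assumption (v) "Continuous recourse" holds, it makes fewer than $n(n+1)r^2$ observations.*

*Proof* In round $t=1,\dots,hr-1$, take $(y^t,S_t)$ from Lemma 1 and observe $S_t$. These sets are pairwise disjoint. We claim that in the final state all sets $C_i(\zeta)$ with consistent $\zeta$ have a common point. The rule returns such a point.

By Helly's theorem it suffices to consider $h$ such sets $C_{i_1}(\zeta^1),\dots,C_{i_h}(\zeta^h)$.

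Suppose that no unobserved index lies in two members of the list $J_{i_1},\dots,J_{i_h}$. By Assumption (i), a single scenario then agrees with $\zeta^j$ on $J_{i_j}$ for every $j$, and (1) gives a common point.

Otherwise $J=\bigcup_jJ_{i_j}$ has at most $hr-1$ elements, and at most $hr-2$ of them are observed. So some $S_t$ misses $J$. The scenarios $\zeta^j$ were also consistent in round $t$, and therefore $y^t$ lies in all $h$ sets. □

#### 2.2.2 One parameter per constraint

**Theorem 2** *If Assumptions (i)–(v) hold with $r=1$, then there is an optimal rule with $n$ rounds that observes at most $n+1-t$ parameters in round $t$, and hence at most $n(n+1)/2$ in total.*

*Proof* We use induction on $n$ for systems of sets. For $n=0$ the only point lies in all sets by (1).

Let $n\ge1$. Take $(y^*,S)$ from Lemma 1, translate so that $y^*=0$, and observe the at most $n$ parameters in $S$. Let $K$ be the intersection of $\mathcal Y$ with all sets $C_i(\zeta)$ that have no unobserved parameter. It is known, nonempty, compact and convex. Every other set $C_i(\zeta)$ contains $0$, whatever the value of its parameter. If $0\in K$, return $0$.

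Otherwise there is a linear function $\ell$ that is positive on $K$. The map $\pi(y)=y/\ell(y)$ sends compact convex subsets of $K$ to compact convex subsets of the hyperplane $\{\ell=1\}$. The sets $\pi(C_i(\zeta)\cap K)\subseteq\pi(K)$ satisfy (1) in dimension $n-1$. By induction, the remaining rounds find a point $w$ in all of these sets for the true scenario $\zeta$.

Return the point $y$ of $K$ that is nearest to $0$ on the ray through $w$. Each set $C_i(\zeta)$ not used in the definition of $K$ contains $0$ and some point of $K$ on this ray. By convexity it contains $y$. □

### 2.3 Nearly optimal rules

**Theorem 3** *There is an absolute constant $c_0$ such that, under Assumptions (i)–(v) and for $0<\varepsilon<1$, there are $\varepsilon$-optimal rules with at most*

*(a) $6r^2/\varepsilon^2$ observations;*

*(b) $c_0\,r^2n\ln(2n)\ln(2/\varepsilon)$ observations.*

Both rules return an average of trial points. Possible violations at a trial point are charged to unobserved parameters. A parameter is observed only when its accumulated charge reaches a threshold.

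We first pass to finitely many linear inequalities. The case $R=0$ is trivial, so we translate and scale so that $R=1$ and $\mathcal Y$ lies in the unit ball. Put $\bar\varepsilon=24\varepsilon/25$.

Let $G$ be the set of pairs $u=(v,b)$, where $v$ belongs to a finite $\varepsilon/100$-net of the unit sphere and $b$ to a finite grid on $[-1,1]$ that has mesh at most $\varepsilon/50$ and contains $\pm1$. Write $u(y)=v^Ty+b$.

A *row* is a pair $e=(i,u_e)$ with $i\in\{0,\dots,m\}$ and $u_e=(v_e,b_e)\in G$. In a given state we use the following terms.

- The row is *possible* if $u_e\le0$ on $C_i(\zeta)$ for some consistent $\zeta$.
- Its *scope* $J_e$ is the set of unobserved indices in $J_i$.
- $E$ is the set of possible rows with nonempty scope.
- $K$ is the compact convex set of points of $\mathcal Y$ satisfying $u_e(y)\le0$ for all possible rows with empty scope.
- Two rows of $E$ *conflict* if their scopes meet. The set of rows of $E$ that conflict with $e$, including $e$, is $\Gamma(e)$.

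A possible row was also possible in all earlier states. We need two more facts.

**(F1)** *Every set of pairwise non-conflicting rows of $E$ is satisfied by some point of $K$. In particular, $K\neq\emptyset$.* Indeed, the scenarios that witness these rows can be combined into one consistent scenario, to which (1) applies.

**(F2)** *If $y\in\mathcal Y$ and $u_e(y)\le\bar\varepsilon$ for all possible rows, then $\operatorname{dist}(y,C_i(\zeta))\le\varepsilon$ for all $i$ and all consistent $\zeta$.* Indeed, suppose $y\notin C=C_i(\zeta)$. Some unit vector $v$ satisfies $v^Ty-\max_{y'\in C}v^Ty'=\operatorname{dist}(y,C)$. Round $v$ to the net, and then round $-\max_{y'\in C}v^Ty'$ down to the grid. This gives a possible row with $u_e(y)\ge\operatorname{dist}(y,C)-\varepsilon/25$.

A *charge* is a vector $s\in\mathbb R^N_+$ that vanishes on the observed indices. For any vector $s$ and index set $J$, we write $s(J)=\sum_{k\in J}s_k$.

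#### 2.3.1 A bound independent of the dimension

**Lemma 2** *In every state there are $y\in K$ and a charge $s$ with $\sum_ks_k\le2.72\,r/\bar\varepsilon$ and*

$$
u_e(y)\le\bar\varepsilon/2+s(J_e)\qquad\forall e\in E.\tag{2}
$$

*Proof* Minimize $\sum_ks_k$ subject to $y\in K$ and (2). The minimum is attained, and Slater's condition holds for large $s$. So the optimal value equals

$$
\min_{y\in K}\sum_e\lambda_eu_e(y)-\bar\varepsilon\Lambda/2,\qquad\Lambda=\sum_e\lambda_e,
$$

for some $\lambda\ge0$ with $\sum_{e:k\in J_e}\lambda_e\le1$ for all $k$. In particular, $\lambda(\Gamma(e))\le r$. Discard the rows with $\lambda_e=0$.

Sample each row independently with probability $\lambda_e/(r+\lambda_e)$. Keep $e$ if it is the only sampled row in $\Gamma(e)$. This happens with probability

$$
P_e=\frac{\lambda_e}{r}\prod_{e'\in\Gamma(e)}(1+\lambda_{e'}/r)^{-1}\ge\frac{\lambda_e}{2.72\,r}.
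$$

Let $w_e=\lambda_e/P_e$ if $e$ is kept, and $w_e=0$ otherwise, so that $\mathbb Ew_e=\lambda_e$. We bound the covariances of these weights.

- The variances sum to at most $\sum_e\lambda_e^2/P_e\le2.72\,r\Lambda$.
- Distinct conflicting rows have covariance $-\lambda_e\lambda_{e'}$. The absolute values sum to at most $r\Lambda$.
- For non-conflicting rows, $\mathbb Ew_ew_{e'}=\lambda_e\lambda_{e'}\prod_{e''\in\Gamma(e)\cap\Gamma(e')}(1+\lambda_{e''}/r)$. Since $\exp(t)\le1+1.72t$ on $[0,1]$, the covariance lies between $0$ and $1.72\,\lambda_e\lambda_{e'}\lambda(\Gamma(e)\cap\Gamma(e'))/r$. These terms sum to at most $(1.72/r)\sum_{e''}\lambda_{e''}\lambda(\Gamma(e''))^2\le1.72\,r\Lambda$.

As the $v_e$ are unit vectors, $\mathbb E\|\sum_e(\lambda_e-w_e)v_e\|^2\le5.44\,r\Lambda$.

By (F1), we can choose a random $y\in K$ that satisfies the kept rows, so that $\sum_ew_eu_e(y)\le0$. Then $\mathbb Ey\in K$ and

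$$
\sum_e\lambda_eu_e(\mathbb Ey)\le\mathbb E\sum_e(\lambda_e-w_e)u_e(y)=\mathbb E\sum_e(\lambda_e-w_e)v_e^Ty\le\sqrt{5.44\,r\Lambda}.
$$

The right-hand side is at most $\bar\varepsilon\Lambda/2+2.72\,r/\bar\varepsilon$, which proves the lemma. □

*Proof of Theorem 3(a)* Start with $\tau=0$, $\bar y=0$ and $\theta=0\in\mathbb R^N$. While $\tau<1$, do the following.

1. Take $(y,s)$ from Lemma 2.
2. Choose the largest $\eta\le1-\tau$ with $\theta_k+\eta s_k\le\bar\varepsilon/(2r)$ for all $k$.
3. Add $\eta$ to $\tau$, $\eta y$ to $\bar y$, and $\eta s$ to $\theta$.
4. Observe every unobserved $k$ with $\theta_k=\bar\varepsilon/(2r)$.

Every iteration except possibly the last observes a parameter, so the procedure stops. It returns the convex combination $\bar y\in\mathcal Y$.

Let $(i,u)$ be possible in the final state. In each iteration, $u(y)\le\bar\varepsilon/2+s(J_i)$, either by (2) or because $y\in K$. Hence $u(\bar y)\le\bar\varepsilon/2+\theta(J_i)\le\bar\varepsilon$, and the rule is $\varepsilon$-optimal by (F2).

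Finally, $\sum_k\theta_k\le2.72\,r/\bar\varepsilon$. So at most $5.44\,r^2/\bar\varepsilon^2\le6r^2/\varepsilon^2$ parameters are observed. □

#### 2.3.2 A bound nearly linear in the dimension

We now also keep track of slack. A matrix $A$ describes an ellipsoid of slack accumulated by the earlier trial points. The next lemma shows that all charges can be paid for by growth in the volume of this ellipsoid.

Put $d=n+1$ and $\kappa=1/(3\cdot10^6\ln(2d))$. We identify affine functions on $\mathbb R^n$ with their coefficient vectors in $\mathbb R^d$. Let $B$ be a set of $2n$ auxiliary rows with empty scope, given by the functions $\pm y_j-2$. They are strictly satisfied on $\mathcal Y$.

**Lemma 3** *Let $A\in\mathbb R^{d\times d}$ be invertible, let $\delta>0$, and put $a_e=Au_e/\|Au_e\|$. In every state there are $y\in K$, a charge $s$ and a symmetric matrix $H\succeq0$ such that*

$$
\frac{u_e(y)}{\|Au_e\|}+a_e^THa_e\le s(J_e)\qquad\forall e\in E\cup B,\tag{3}
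$$

$$
\frac\kappa r\sum_ks_k\le\operatorname{tr}H+\delta.\tag{4}
$$

*Proof* Minimize $\frac\kappa r\sum_ks_k-\operatorname{tr}H$ subject to (3). It suffices to show that the infimum is at most $0$, so suppose that it is finite. Slater's condition holds with $H=0$ and large $s$. Hence there are Lagrange multipliers $c_e\ge0$ for (3).

The Lagrangian is bounded below in $s$ and in $H$. This forces

$$
\sum_{e:k\in J_e}c_e\le\frac\kappa r\quad\forall k,\qquad\sum_{e\in E\cup B}c_ea_ea_e^T\succeq I_d,
$$

and the infimum equals $\min_{y\in K}\sum_ec_eu_e(y)/\|Au_e\|$.

The first condition gives $c(\Gamma(e))\le\kappa$ for $e\in E$. By Lemma 5 in Appendix A, there is a set $I\subseteq E$ of pairwise non-conflicting rows such that, for every $z\in\mathbb R^d$,

$$
a_e^Tz\le0\quad\forall e\in I\cup B\qquad\Longrightarrow\qquad\sum_{e\in E\cup B}c_ea_e^Tz\le0.
$$

By (F1), some $y\in K$ satisfies the rows in $I$. For $z=A^{-T}(y,1)$ we have $a_e^Tz=u_e(y)/\|Au_e\|$. So the infimum is at most $0$. □

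*Proof of Theorem 3(b)* Let $T=3/\bar\varepsilon$ and $\delta=1/T$. Start with $\tau=0$, $W=0\in\mathbb R^d$, $\theta=0$ and $A=I_d$. While $\tau<T$, do the following.

1. Take $(y,s,H)$ from Lemma 3.
2. Choose the largest $\eta\le T-\tau$ with $2\eta H\preceq I_d$ and $\eta s_k\le1/(2r)$ for all $k$.
3. Add $\eta$ to $\tau$, $\eta(y,1)$ to $W$, and $\eta s$ to $\theta$. Replace $A$ by $(I_d+2\eta H)^{1/2}A$.
4. Observe every unobserved $k$ with $\theta_k\ge1/(2r)$.

At the end, $W=T(\bar y,1)$ with $\bar y\in\mathcal Y$, and the rule returns $\bar y$. Note that $\theta_k\le1/r$ at all times.

*An invariant.* Put $\Theta=\theta(J_i)\le1$ for a row $(i,u)$, and $\Theta=0$ for a row in $B$. We claim that

$$
u^TW+\|Au\|\le3+\Theta\|Au\|\tag{5}
$$

holds after every iteration at whose start the row belongs to $E\cup B$. Such a row also belonged to $E\cup B$ in all earlier iterations. Initially (5) holds because $\|u\|\le\sqrt5$.

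Denote updated values by primes. We have

$$
\|Au\|\le\|A'u\|=\|Au\|\sqrt{1+2\eta\,a_e^THa_e}\le\|Au\|(1+\eta\,a_e^THa_e).
$$

Together with (3) and (5), this gives

$$
u^TW'+\|A'u\|\le u^TW+\|Au\|+\eta s(J_e)\|Au\|\le3+\Theta'\|A'u\|,
$$

which proves the claim.

*Number of observations.* For a row in $B$ we have $u^TW\ge-3T$, so (5) gives $\|Au\|\le3+3T$. Each coordinate vector of $\mathbb R^d$ is a combination of two rows in $B$ with coefficients of total absolute value at most $1$. So every column of $A$ has norm at most $3+3T$, and Hadamard's inequality gives

$$
\ln\det A\le d\ln(3+3T).\tag{6}
$$

Since $\ln(1+t)\ge t/2$ on $[0,1]$, an iteration increases $\ln\det A$ by at least $\frac\eta2\operatorname{tr}H$. Each iteration except possibly the last either observes a parameter or increases $\ln\det A$ by at least $1/4$. Hence the procedure stops.

Multiplying (4) by $\eta$ and summing over the iterations, we obtain from (6)

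$$
\frac\kappa r\sum_k\theta_k\le2d\ln(3+3T)+1.
$$

Every observed index has $\theta_k\ge1/(2r)$. So there are at most $2r^2\kappa^{-1}\big(2d\ln(3+3T)+1\big)$ observations, which has the stated order.

*Accuracy.* Let $(i,u)$ be possible in the final state. While its scope is nonempty, (5) and $\Theta\le1$ give $u^TW\le3$, also after the iteration in which the scope becomes empty. Once the scope is empty, $y\in K$ implies that $u^TW$ does not increase. Thus $u(\bar y)\le3/T=\bar\varepsilon$, and (F2) applies. □

### 2.4 Lower bounds

**Theorem 4** *Let $n,r\ge1$.*

*(a) For $0<\varepsilon<1$, there is a linear fixed recourse problem with box uncertainty, satisfying Assumptions (i)–(v), in which every $\varepsilon$-optimal rule makes at least $\frac12r^2\min\{n,\varepsilon^{-2}\}$ observations. There is also such a problem in which every optimal rule makes at least $nr^2$.*

*(b) For every $q$, there is a problem satisfying Assumptions (i)–(v) with $r=1$, in which each parameter occurs in a single constraint and no optimal rule has $n-1$ rounds of at most $q$ observations each.*

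*Proof* In both parts $f=0$.

(a) Put $n'=\min\{n,\lceil\varepsilon^{-2}\rceil-1\}\ge\frac12\min\{n,\varepsilon^{-2}\}$. For optimal rules put $n'=n$ and $\varepsilon=0$. Let $\mathcal Y=[0,1]^{n'}\times\{0\}^{n-n'}$, so that $\varepsilon R<1/2$. For each $j\le n'$, take an $r\times r$ array of parameters $\zeta^j_{ab}\in[0,1]$, and impose

$$
y_j\ge\sum_{b=1}^r\zeta^j_{ab}-(r-1)\quad\forall a,\qquad y_j\le\sum_{a=1}^r\zeta^j_{a\sigma(a)}\quad\forall\sigma:\{1,\dots,r\}\to\{1,\dots,r\}.
$$

The lower bound for $a$ is at most $\zeta^j_{a\sigma(a)}$ for every $\sigma$, so every scenario is feasible.

Answer each observation with $1$, unless it is the last unobserved entry in its row of the array, in which case answer $0$. Suppose that the rule stops while array $j$ is incomplete. Completing it with ones gives the constraint $y_j\ge1$, and completing it with zeros gives $y_j\le0$. The output has distance at least $1/2$ from one of these. So all $n'r^2$ parameters must be observed.

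(b) We construct polytopes $C(\zeta_k)$, and use the constraints $\operatorname{dist}(y,C(\zeta_k))\le0$. For $n=1$, take $\mathcal Y=[0,1]$ and $C(\zeta_1)=\{\zeta_1\}$ with $\zeta_1\in\{0,1\}$.

For $n\ge2$, let $\mathcal Y$ be an $n$-dimensional polytope with at least $q+1$ facets. Place affine copies of the $(n-1)$-dimensional example in the relative interiors of $q+1$ facets. Copy $j$ has its own parameters and adjustable set $\mathcal Y_j$. Replace each set $C$ of copy $j$ by

$$
\tilde C=\operatorname{conv}\Big(C\cup\bigcup_{j'\ne j}\mathcal Y_{j'}\Big).
$$

The other copies lie strictly on one side of the hyperplane of facet $j$, so $\tilde C\cap\mathcal Y_j=C$. Add one more parameter, whose value $j\in\{1,\dots,q+1\}$ imposes $y\in\mathcal Y_j$. When it equals $j$, any solution of copy $j$ satisfies all constraints. Hence (1) holds.

The first round of a rule observes no parameter of some copy $j$. Give the new parameter the value $j$, and fix the parameters of the other copies. The remaining $n-2$ rounds would have to solve copy $j$, which is impossible by induction. □

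Theorems 3 and 4(a) determine the worst-case number of observations of an $\varepsilon$-optimal rule up to a factor $O(\ln(2n)\ln(2/\varepsilon))$. For $n\ge\varepsilon^{-2}$ it lies between $r^2/(2\varepsilon^2)$ and $6r^2/\varepsilon^2$. Theorem 4(b) shows that the number of rounds in Theorem 2 is optimal.

## 3 Applications

We first return to the problems excluded in [13]. We then consider the form of optimal rules, the evaluation of $Q(x)$, and problems with more stages.

### 3.1 Constraint-wise and hybrid uncertainty without concavity

With continuous recourse, Theorem 2 covers uncertain equalities, written as $|a_i(\zeta_i)^Ty-b_i(\zeta_i,x)|\le0$. It also covers conic quadratic constraints

$$
\|A_i(\zeta_i)y+b_i(\zeta_i,x)\|\le c_i(\zeta_i)^Ty+d_i(\zeta_i,x),
$$

which are generally not concave in $\zeta_i$, and it allows non-convex sets $\mathcal Z_i$. Static solutions can be infeasible in these cases, but $n(n+1)/2$ observations recover the adjustable value.

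Under hybrid uncertainty, the objective and all constraints also share a parameter $\alpha$ that varies independently of $\zeta$. For each fixed $\alpha$, (1) holds with $r=1$. So it suffices to observe $\alpha$ and at most $n(n+1)/2$ other parameters.

### 3.2 Finite adaptability and polynomial decision rules

**Corollary 1** *Let Assumptions (i)–(iv) hold, let $Q(x)<\infty$, and put $q=(hr-1)(h-1)r$.*

*(a) If $|\mathcal Z_k|\le D$ for all $k$, then some optimal decision rule takes at most $D^q$ values.*

*(b) Suppose that $p=0$, $\mathcal Z=[0,1]^N$, and $f$ and all $g_i$ are jointly convex in $(\zeta,y)$. Then some optimal decision rule is a multilinear polynomial of degree at most $q$ in fewer than $2^q$ of the parameters.*

*Proof* (a) The rule of Theorem 1 is a decision tree with at most $D^q$ leaves.

(b) On $\{0,1\}^N$ that rule is a binary tree of depth at most $q$, which involves fewer than $2^q$ parameters. Put $\tilde y(\zeta)=\mathbb E\,y(\xi)$, where the $\xi_k\in\{0,1\}$ are independent with means $\zeta_k$. The probability of reaching a leaf is a multilinear polynomial of degree at most $q$. Jensen's inequality gives $g_i(\zeta,x,\tilde y(\zeta))\le\mathbb E\,g_i(\xi,x,y(\xi))\le0$, and likewise $f(\zeta,x,\tilde y(\zeta))\le Q(x)$. □

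Part (b) includes linear fixed recourse problems with box uncertainty. The bounds in both parts are independent of $m$ and $N$.

### 3.3 Evaluating a "here and now" decision

**Corollary 2** *Let Assumptions (i)–(v) hold, and let $|\mathcal Z_k|\le D$ for all $k$, where $D\ge2$. For a given $x$, suppose that $\mathcal Y(x)$ is given by rational linear inequalities, and that $f$ and the $g_i$ are affine in $y$, with rational coefficients listed for all values of their parameters. Then, for rational $t$, one can decide whether $Q(x)\le t$ in time $D^{O(n^3r^3)}$ times a polynomial in the input size.*

*Proof* Define $C_0$ with $t$ in place of $Q(x)$. In a given state, start with $S'=\emptyset$. Consider all inequalities of consistent scenarios that involve no parameter in $S'$. If they are infeasible on $\mathcal Y$, use linear programming to find at most $n+1$ of them that are infeasible on $\mathcal Y$. Add their unobserved indices to $S'$, and repeat.

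If $Q(x)\le t$, each such subsystem adds a new element of the set $S$ of Lemma 1 to $S'$. So we may answer "no" if more than $nr$ subsystems are found. Otherwise $S'$ has the intersection property of Lemma 1, and $|S'|\le n(n+1)r^2$.

Branch on all values of these parameters, and continue for $(n+1)r-1$ rounds. By the proof of Theorem 1, $Q(x)\le t$ holds exactly when the static problem at every leaf is feasible. □

### 3.4 Multi-stage problems

Suppose that in stage $\tau=1,\dots,T$ a group of parameters becomes available for observation, after which $y^\tau\in\mathbb R^n$ is chosen. Let Assumptions (i)–(v) hold for the vector $y=(y^1,\dots,y^T)$.

**Corollary 3** *If some non-anticipative feasible policy has worst-case cost at most $t$, then there is such a policy that observes at most $(n+1)^{2T}r^2$ parameters in each scenario.*

*Proof* Let $\mathcal F_T$ consist of the maps $\zeta\mapsto C_i(\zeta)$, with $C_0$ defined by $t$. Given $\mathcal F_\tau$, form a member of $\mathcal F_{\tau-1}$ from every choice of $n+1$ members, repetitions allowed. To do so, intersect them, project out $y^\tau$, and intersect the result over all values of the stage-$\tau$ parameters. Members of $\mathcal F_\tau$ have compact convex values and depend on at most $(n+1)^{T-\tau}r$ parameters, all from stages up to $\tau$.

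By Helly's theorem in the variable $y^\tau$, the earlier decisions satisfy $\mathcal F_{\tau-1}$ exactly when, for all stage-$\tau$ parameter values, some $y^\tau$ extends them to satisfy $\mathcal F_\tau$. By backward induction the given policy satisfies every $\mathcal F_\tau$. In particular, $\mathcal F_0$ holds.

Now suppose that $y^1,\dots,y^{\tau-1}$ satisfy $\mathcal F_{\tau-1}$ in all consistent scenarios. The corresponding sections of the members of $\mathcal F_\tau$ satisfy (1) in $\mathbb R^n$. After at most $n(n+1)^{2(T-\tau)+1}r^2$ further observations, Theorem 1 yields a $y^\tau$ that satisfies $\mathcal F_\tau$ in all scenarios that remain consistent. Summing over $\tau$ gives the bound. □

## 4 Conclusion

We studied ARO problems with product uncertainty, at most $r$ parameters in the objective and in each constraint, and convex recourse over a compact set in $\mathbb R^n$. Static solutions need not be optimal for these problems. Nevertheless, a number of observations depending only on $n$ and $r$ gives the same worst-case value as full information. For nearly optimal rules we determined this number up to logarithmic factors, and for optimal rules with $r=1$ we determined the number of rounds exactly.

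For optimal rules, the worst-case number of observations lies between $nr^2$ and $n(n+1)r^2$. We do not know whether $O(nr^2)$ always suffices.

## Appendices

Appendix A proves the selection lemma used in Lemma 3. Appendix B shows why the assumptions are needed.

### A Selecting non-conflicting rows

Let $F$ be a finite set and $d\ge2$. For $e\in F$, let $a_e\in\mathbb R^d$ be unit vectors and $c_e\ge0$ weights such that $M=\sum_ec_ea_ea_e^T\succeq I_d$. For $\beta\in\mathbb R^F$ define

$$
\Omega=\Big\{z:\sum_ec_e|a_e^Tz|\le1\Big\},\qquad\Phi(\beta)=\max_{z\in\Omega}\sum_e\beta_e(a_e^Tz)^+.
$$

For $z\in\Omega$ we have $\|z\|^2\le z^TMz\le\|z\|$, so $\Omega$ lies in the unit ball. The function $\Phi$ is sublinear and nondecreasing in each coordinate, and $\Phi(c)\le1$.

We use Maurer's vector-contraction inequality [14]. Let $\psi_j:\Omega\to\mathbb R$ and $\phi_j:\Omega\to\mathbb R^F$ be finitely many continuous maps with $|\psi_j(z)-\psi_j(z')|\le\|\phi_j(z)-\phi_j(z')\|$. Then, for independent uniform signs $\sigma_j$ and $\sigma_{je}$,

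$$
\mathbb E\max_{z\in\Omega}\sum_j\sigma_j\psi_j(z)\le\sqrt2\ \mathbb E\max_{z\in\Omega}\sum_{j,e}\sigma_{je}\phi_j(z)_e.\tag{7}
$$

**Lemma 4** *Let $0<\gamma\le1/\ln(2d)$. Let $\beta=\sum_j\beta^j$ be a finite sum of independent, finitely valued random vectors in $\mathbb R^F_+$, with $\|\beta^j\|_1\le\gamma$ and $\mathbb E\beta\le c$. Then, for either sign,*

$$
\mathbb E\,\Phi\big(\pm(\beta-\mathbb E\beta)\big)\le12\sqrt{\gamma\ln(2d)}.
$$

*Proof* Put $\psi_j(z)=\sum_e\beta^j_e(a_e^Tz)^+$ and $\phi_j(z)_e=(\gamma\beta^j_e)^{1/2}a_e^Tz$. By Cauchy–Schwarz these satisfy the hypothesis of (7). Symmetrization, followed by (7) conditionally on the $\beta^j$, bounds the left-hand side by

$$
2\sqrt2\ \mathbb E\max_{z\in\Omega}X^Tz,\qquad X=\sum_{j,e}\sigma_{je}(\gamma\beta^j_e)^{1/2}a_e.
$$

Put $\alpha_e=X^TM^{-1}a_e$ and $t=2\sqrt{\gamma\ln(2d)}$. For $z\in\Omega$,

$$
X^Tz=\sum_ec_e\alpha_e\,a_e^Tz\le t+\sum_ec_e(|\alpha_e|-t)^+.\tag{8}
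$$

The numbers $\ell_e=a_e^TM^{-1}a_e$ lie in $[0,1]$, and $\sum_ec_e\ell_e=d$. Fix $e$, and put $V_j=\sum_{e'}\beta^j_{e'}(a_{e'}^TM^{-1}a_e)^2$. Then $0\le V_j\le\gamma$ and $\sum_j\mathbb EV_j\le\ell_e$.

Let $\mu=t/(2\gamma)$, so that $\mu\gamma\le1$, $\mu^2\gamma=\ln(2d)$ and $\mu t=2\ln(2d)\ge2$. Average first over the signs, and then use $\exp(w)\le1+2w$ on $[0,1]$. This gives

$$
\mathbb E\cosh(\mu\alpha_e)\le\prod_j\mathbb E\exp(\mu^2\gamma V_j/2)\le\exp(\mu^2\gamma\ell_e)=(2d)^{\ell_e}\le1+2d\,\ell_e.
$$

For $w\ge\mu t$ we have $w-\mu t\le\exp(w-\mu t)$ and $\cosh w-1\ge\exp(w)/4$. Hence

$$
(|\alpha_e|-t)^+\le\frac{\cosh(\mu\alpha_e)-1}{\mu d^2}.
$$

The last sum in (8) therefore has expectation at most $2/\mu\le t$. The total bound is $4\sqrt2\,t\le12\sqrt{\gamma\ln(2d)}$. □

**Lemma 5** *Let $F$ be the disjoint union of $E$ and $B$. Suppose that $E$ carries a symmetric and reflexive conflict relation whose neighborhoods satisfy $c(\Gamma(e))\le\kappa=1/(3\cdot10^6\ln(2d))$. Then there is a set $I\subseteq E$, no two distinct elements of which conflict, such that every $z$ with $a_e^Tz\le0$ for all $e\in I\cup B$ satisfies $\sum_{e\in F}c_ea_e^Tz\le0$.*

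*Proof* Put $\gamma=16\kappa$. The bound in Lemma 4 is then at most $1/36$. For $U\subseteq F$, let $\mathbf 1_U$ be its indicator vector, and let $c_U$ equal $c$ on $U$ and zero elsewhere.

Form a random set $S\subseteq E$ by including each $e$ independently with probability $c_e/\gamma$. Let $I$ consist of the elements of $S$ that conflict with no other element of $S$. Lemma 4, applied to $\beta=\gamma\mathbf 1_S$, gives

$$
\mathbb E\,\Phi(c_E-\gamma\mathbf 1_S)\le1/36.\tag{9}
$$

To control the discarded elements, split $E$ into $E_1$ and $E_2$ by independent fair coins. Let $U$ be the set of elements of $E_1$ that conflict with an element of $S\cap E_2$. Given $S$, each element of $S\setminus I$ lies in $U$ with probability at least $1/4$. By monotonicity and sublinearity,

$$
\mathbb E\,\Phi(\gamma\mathbf 1_{S\setminus I})\le4\,\mathbb E\,\Phi(\gamma\mathbf 1_{S\cap U}).\tag{10}
$$

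Given the split and $S\cap E_2$, the set $U$ is fixed and its elements are still sampled independently. Lemma 4 yields

$$
\mathbb E\,\Phi(\gamma\mathbf 1_{S\cap U})\le1/36+\mathbb E\,\Phi(c_U).\tag{11}
$$

Finally, $c_U\le\sum_{e\in S}c_{\Gamma(e)}$. The right-hand side is a sum of independent vectors of $\ell_1$-norm at most $\kappa$. The mean of its coordinate $e'\in E$ is $c_{e'}c(\Gamma(e'))/\gamma\le c_{e'}/16$. A third use of Lemma 4 gives $\mathbb E\,\Phi(c_U)\le1/36+1/16$. Combining this with (9)–(11),

$$
\mathbb E\,\Phi(c_E-\gamma\mathbf 1_I)\le\frac1{36}+4\Big(\frac2{36}+\frac1{16}\Big)=\frac12.
$$

Fix an outcome with $\Phi(c_E-\gamma\mathbf 1_I)\le1/2$, and let $a_e^Tz\le0$ on $I\cup B$. By homogeneity,

$$
\sum_{e\in F}c_e(a_e^Tz)^+\le\frac12\sum_{e\in F}c_e|a_e^Tz|,
$$

which is equivalent to $\sum_{e\in F}c_ea_e^Tz\le0$. □

### B Counterexamples

In each example $n=1$, and the number of observations grows with $N$. In the first three, $f=0$.

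*Example 1* **("Product uncertainty")** Let $\mathcal Z$ consist of the $N$ coordinate vectors, let $\mathcal Y=[1,N]$, and impose $\zeta_k|y-k|\le0$ for all $k$. A feasible rule must locate the nonzero parameter, which takes $N-1$ observations. □

*Example 2* **("Few parameters per constraint")** Let $\mathcal Z=\{0,1\}^N$ and $\mathcal Y=[0,N]$, and impose $|y-\sum_k\zeta_k|\le0$. All parameters must be observed. □

*Example 3* **("Convexity in $y$")** Let $\mathcal Z=\{0,1\}^N$ and $\mathcal Y=[0,2^N-1]$. Let constraint $k$ require $y$ to be an integer whose $k$-th binary digit is $\zeta_k$. Here $r=1$, but the unique feasible point depends on every parameter. □

*Example 4* **(Worst-case optimality)** Minimize $y\in[0,1]$ subject to $y\ge\zeta_k$ for all $k$, with $\mathcal Z=\{0,1\}^N$. The static solution $y=1$ is optimal in the sense of Definition 2. A rule that minimizes the cost in every scenario must observe all parameters when $\zeta=0$. □
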